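# Color Codes and CSS Codes of Fixed Qubit Degree Reach the XORSAT Threshold on the Low-Noise Quantum Erasure Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A CSS code has qubit degree at most $\ell$ if every qubit lies in at most $\ell$ $X$-checks and at most $\ell$ $Z$-checks. For each fixed $\ell\ge2$, we determine the highest rate at which such codes have vanishing block error probability on the quantum erasure channel, to first order as the erasure probability $p$ tends to $0$. This rate is $1-(2/c_\ell+o(1))p$, where $c_\ell$ is the threshold of random $\ell$-XORSAT.

The main step is a construction of codes on hyperbolic surfaces, with checks of weight at most $\ell/p$. For $\ell=3$ they are two-dimensional color codes. Consequently, as the rate tends to $1$, the best color codes reach $91.79\ldots\%$ of the no-cloning threshold, while the best surface codes reach $50\%$.

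## 1 Introduction

On the erasure channel, the rate of a sparse code is limited both by the row weight and by the column weight of its parity-check matrix. For random classical codes of high rate, the role of the column weight $\ell$ is well understood. The erased columns form a random $\ell$-XORSAT system, and for $\ell\ge3$ they remain independent until their number reaches a fraction $c_\ell$ of the number of rows [DM02, PS16]. In a quantum code the column weight is the number of checks acting on a qubit. The columns can no longer be drawn independently, because the checks have to commute.

Delfosse and Zémor [DZ13] proved that stabilizer codes with generators of bounded weight stay away from the erasure capacity $1-2p$. Their two examples are surface codes and color codes [BM06], which have qubit degrees $2$ and $3$. For color codes of rate $R$ whose faces all have the same length, their Theorem 3.8 gives $1-R\ge(2.126-o(1))p$ as $p\to0$. They leave open how close any of these codes can come to such a bound.

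It is now known that sparse quantum codes can approach capacity, with weights that grow with the length [LST17] or are chosen after the gap to capacity [MSTW26, PSZ26]. Kasai [Ka26] applies spatial coupling to CSS codes whose sparse description uses auxiliary variables. These works do not determine what is possible at a prescribed qubit degree. The hypergraph product does not help either, since some of its qubits have degree equal to the classical row weight.

Erasures on hyperbolic surface codes are governed by percolation [DZ14, WP20]. Color codes of constant rate exist [De13], but we know of no earlier determination of their optimal threshold. A color code is locally equivalent to two surface codes [KYP15], and in the Euclidean plane the two families have numerically the same erasure threshold [CKM24].

We settle the question in the low-noise limit. Let $C_\ell(p)$ be the supremum of the rates achievable by CSS codes of qubit degree at most $\ell$. We prove that, for every fixed $\ell\ge2$,
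$$C_\ell(p)=1-\Big(\frac2{c_\ell}+o(1)\Big)p\qquad(p\to0).$$

| $\ell$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $c_\ell$ | 0.5 | 0.9179 | 0.9768 | 0.9924 | 0.9974 |
| $2/c_\ell$ | 4 | 2.179 | 2.048 | 2.015 | 2.005 |

In this limit commutation therefore costs nothing: the $X$-checks and the $Z$-checks can both be as efficient as random classical checks of the same column weight. The optimum is attained by surface codes for $\ell=2$ and by color codes for $\ell=3$. At equal rates close to $1$, the best color codes tolerate about $1.836$ times as many erasures as any surface code.

The constant for $\ell=2$ is the one familiar from classical cycle codes [DeZ97, TZ97]. Our main contribution is the construction for $\ell\ge3$. It stacks many copies of a planar code and mixes them along disjoint strips of the hyperbolic plane. It borrows three ideas:

- Spatial coupling [KRU11], analysed with a potential function [YJNP14]. Walzer [Wa21] used coupling to peel random hypergraphs up to density $c_\ell$.
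- The splitting of checks, as in weight reduction [Ha17].
- The control of short cycles in a random cover through fixed points of permutations, as in [MNP22].

Section 2 fixes notation, and Section 3 proves the upper bound (Theorem 3.1). Section 4 gives a criterion for passing from a code on the plane to finite codes. Section 5 describes the construction, and Section 6 analyses it and proves the main result, Theorem 6.4. Two technical lemmas are proved in the appendices.

## 2 Background

### 2.1 CSS codes and erasures

A CSS code of length $n$ is given by binary matrices $H_X,H_Z$ with $n$ columns and $H_XH_Z^T=0$. Their rows are the *checks*. We identify binary vectors with sets of qubits. The rate is $R=1-(\operatorname{rank}H_X+\operatorname{rank}H_Z)/n$. The *qubit degree* is the largest weight of a column of $H_X$ or of $H_Z$.

The erasure $\mathcal E$ contains each qubit independently with probability $p$. It is *correctable* if every subset of $\mathcal E$ that meets all $X$-checks evenly is a sum of $Z$-checks, and the same holds with $X$ and $Z$ exchanged [DZ13, Prop. 3.1]. Subsets of a correctable erasure are correctable.

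A rate $R$ is *achievable* by a class of codes if the class contains codes of growing length, with rates of lower limit at least $R$, for which $\mathcal E$ is correctable with probability tending to $1$.

Write $H_{\mathcal E}$ for the submatrix of erased columns, and put
$$\phi(p)=\frac1n\,\mathbb E\big(\operatorname{rank}H_{X,\mathcal E}+\operatorname{rank}H_{Z,\mathcal E}\big).$$
By Theorem 3.5 and Proposition A.5 of [DZ13], any sequence of codes with vanishing error probability at $p<1/2$ satisfies
$$1-R-2p\ \ge\ \frac{1-2p}{1-p}\,\big(1-R-\phi(p)\big)-o(1).\tag{1}$$

### 2.2 Surface codes and color codes

Place one qubit on each tile of a tiled surface without boundary. A check *at a vertex* is the set of tiles around that vertex. We use two kinds of tilings.

- The tiles are quadrilaterals, and the vertices are of two types that alternate around each tile. One type carries $X$-checks and the other carries $Z$-checks. This is the surface code of the graph formed by the diagonals joining $X$-vertices. Its qubit degree is $2$.
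- The tiles are triangles, all vertex degrees are even, and every vertex carries both an $X$-check and a $Z$-check. The qubit degree is $3$. When the vertices are properly 3-colored, this is a color code.

In both cases, an $X$-check and a $Z$-check at distinct vertices share two tiles for each edge joining these vertices, so they commute.

### 2.3 The constant $c_\ell$

Put
$$\psi(\alpha)=\alpha+(1-\alpha)\ln(1-\alpha),\qquad c_\ell=\inf_{0<\alpha<1}\frac{\psi(\alpha)}{\alpha^\ell}.$$
We have $\psi'(\alpha)=-\ln(1-\alpha)$, $\psi(\alpha)\le\alpha$ and $c_\ell\le1$. The expansion $\psi(\alpha)=\alpha^2/2+\alpha^3/6+\cdots$ has positive coefficients, so $c_2=1/2$. For $\ell\ge3$, writing the minimizer as $1-e^{-\xi}$ gives the usual equations for the $\ell$-XORSAT threshold [PS16]. The proofs use only the definition above.

## 3 An upper bound on achievable rates

**Theorem 3.1.** *Let $\ell\ge2$ and $0<p<1/2$. For every $\alpha\in(0,1)$,*
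$$1-C_\ell(p)\ \ge\ \frac{2p(1-p)\,\alpha^\ell}{p+(1-2p)\psi(\alpha)}.$$
*In particular, $1-C_\ell(p)\ge(2/c_\ell-o(1))p$ as $p\to0$.*

**Method.** By (1), it suffices to bound the mean rank of a random submatrix. We do so by integrating its derivative, as in the Maxwell construction [MMU08], after adjoining random unit vectors, as in the pinning method [CEGHR20].

**Lemma 3.2.** *Let $H$ be an $r\times n$ binary matrix with columns of weight at most $\ell$, and write $p=1-e^{-t}$. For every $\alpha\in(0,1)$,*
$$\mathbb E\operatorname{rank}H_{\mathcal E}\le nt(1-\alpha^\ell)+r\psi(\alpha).$$

*Proof.* Let $\mu\in[0,\infty)^r$. Select each column with probability $1-e^{-t}$ and each unit vector $e_v$ with probability $1-e^{-\mu_v}$, all independently. Let $V$ be the span of the selected vectors, and let $f(t,\mu)=\mathbb E\dim V$. Then
$$\frac{\partial f}{\partial\mu_v}=\mathbb P(e_v\notin V),\qquad \frac{\partial f}{\partial t}=\sum_{\text{columns }u}\mathbb P(u\notin V).$$
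Define
$$G(t)=\max_{\mu}\Big[f(t,\mu)-(1-\alpha)\sum_v\mu_v\Big].$$
The maximum exists because $f\le r$. At a maximizer, $\mathbb P(e_v\in V)\ge\alpha$ for every $v$. These events are increasing, so Harris's inequality gives $\mathbb P(u\in V)\ge\alpha^\ell$ for every column $u$.

The function $G$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial f/\partial t$ at a maximizer, and so is at most $n(1-\alpha^\ell)$. Finally,
$$G(0)=r\max_{x\ge0}\big(1-e^{-x}-(1-\alpha)x\big)=r\psi(\alpha),$$
and $f(t,0)\le G(t)$. ∎

*Proof of Theorem 3.1.* Deleting dependent rows does not increase the qubit degree, so we may assume that there are $(1-R)n$ checks in all. The lemma gives $\phi(p)\le2t(1-\alpha^\ell)+(1-R)\psi(\alpha)$. Inequality (1) rearranges to
$$(1-R)p+(1-2p)\phi(p)\ge2p(1-p)-o(1).$$
Substitute the bound on $\phi$, and use $(1-2p)t\le(1-2p)p/(1-p)\le p(1-p)$. ∎

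## 4 From codes on the plane to finite codes

### 4.1 Periodic codes

Let $\Gamma$ be the fundamental group of a closed orientable surface of genus at least $2$. A *periodic code* consists of countable sets of qubits, $X$-checks and $Z$-checks with three properties:

- every check is a finite set of qubits, and every qubit lies in checks of both types;
- every $X$-check meets every $Z$-check evenly;
- $\Gamma$ acts freely on the three sets, with finitely many orbits, and preserves incidence.

The code is *exact* if every finite set of qubits that meets all $X$-checks evenly is a finite sum of $Z$-checks, and the same holds with $X$ and $Z$ exchanged.

A subgroup $\Lambda$ of finite index defines a finite CSS code, the *quotient*. Its qubits and checks are the $\Lambda$-orbits, with incidences counted modulo $2$. Taking a quotient increases neither the qubit degree nor the check weights.

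### 4.2 Peeling

The following definitions refer to $X$-checks, and have identical versions for $Z$-checks.

Given an erasure $\mathcal E$, call two checks adjacent if they share an erased qubit. Let $d$ be the resulting distance and $B(y,t)$ the ball of radius $t$ around a check $y$. Let $W(y,t)$ be the set of all qubits, erased or not, that lie in a check of $B(y,t)$.

Put $\mathcal E_0=\mathcal E$. Let $\mathcal E_{i+1}$ consist of those qubits of $\mathcal E_i$ all of whose checks contain at least two qubits of $\mathcal E_i$. A subset of $\mathcal E$ that meets all checks evenly is contained in every $\mathcal E_i$.

Fix an integer $I\ge0$. Let $\rho(y)$ be the supremum of $d(y,y')$ over the checks $y'$ connected to $y$ through qubits of $\mathcal E_I$. Whether a qubit of a check $y'$ lies in $\mathcal E_I$ is determined by the states of the qubits in $W(y',I)$. Hence the states in $W(y,t+I)$ determine whether $\rho(y)\le t$.

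The *exploration from $y$* queries the qubits of $W(y,0),W(y,1),\dots$ one at a time. It stops when it has queried the set $W_y=W(y,\rho(y)+I)$.

**Proposition 4.1.** *Consider an exact periodic code with erasure probability $p$. Suppose that, for some $I$, every check $y$ of either type satisfies*
$$\mathbb E\big[\,|W_y|^2(1+\rho(y))^k\,\big]<\infty\quad\text{for all }k.\tag{2}$$
*Then for every $\varepsilon>0$ there is a quotient in which the erasure is correctable with probability at least $1-\varepsilon$. The subgroup $\Lambda$ can be chosen to avoid all conjugates of any given finite subset of $\Gamma\setminus\{1\}$. In particular, the length can be made arbitrarily large.*

The proof needs a lemma, established in Appendix A. Write $|\gamma|$ for the word length, and $\operatorname{fix}_\Lambda(\gamma)$ for the number of fixed points of $\gamma$ on $\Gamma/\Lambda$.

**Lemma 4.2.** *Let $\theta:\Gamma\setminus\{1\}\to[0,\infty)$ satisfy $\sum_\gamma\theta(\gamma)|\gamma|^k<\infty$ for all $k$. For every $\varepsilon>0$, some subgroup $\Lambda$ of finite index satisfies*
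$$\sum_{\gamma\ne1}\theta(\gamma)\operatorname{fix}_\Lambda(\gamma)<\varepsilon.$$

*Proof of Proposition 4.1.* Let $Y$ be a set of representatives of the $\Gamma$-orbits of checks, and put
$$\theta(\gamma)=\sum_{y\in Y}\mathbb P\big(W_y\cap\gamma W_y\ne\emptyset\big).$$
The action is free, so at most $|W_y|^2$ elements $\gamma$ satisfy $W_y\cap\gamma W_y\neq\emptyset$. There are finitely many orbits of checks, so these elements have word length $O(1+\rho(y))$. By (2), Lemma 4.2 applies to $\theta$. Adding $1$ to $\theta$ on the given finite set and taking $\varepsilon<1$ ensures that $\Lambda$ avoids its conjugates.

Lift the random erasure of the quotient to a $\Lambda$-periodic erasure $\mathcal E'$. The explorations from a given check in $\mathcal E'$ and in the independent erasure $\mathcal E$ can be coupled to agree until they query two qubits in the same $\Lambda$-orbit.

Take a check $\delta^{-1}y$ with $y\in Y$. The probability that its radius $\rho$ is infinite in $\mathcal E'$ is therefore at most
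$$\sum_{\gamma\in\delta\Lambda\delta^{-1}\setminus\{1\}}\mathbb P(W_y\cap\gamma W_y\ne\emptyset).$$
Sum over $y\in Y$ and $\delta\Lambda\in\Gamma/\Lambda$. The total is at most $\sum\theta(\gamma)\operatorname{fix}_\Lambda(\gamma)<\varepsilon$. So with probability at least $1-\varepsilon$, all components of $\mathcal E'_I$ are finite, for both types of checks.

Assume this event. Let $z$ be a set of erased qubits of the quotient that meets all $X$-checks evenly. Its lift lies in $\mathcal E'_I$, so the components of the lift are finite. Each component meets all $X$-checks evenly and, by exactness, is a finite sum of $Z$-checks.

The group $\Lambda$ is torsion-free, so it permutes these finite components freely. Thus $z$ is the sum of the projections of one component from each orbit, and is a sum of $Z$-checks. The same argument applies with $X$ and $Z$ exchanged. ∎

## 5 Layered codes on hyperbolic tilings

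Write $\ell=s+w$, where $s=1$ if $\ell$ is even and $s=2$ if $\ell$ is odd. Thus $w$ is odd.

### 5.1 The two tilings

**The base surface.** Take $N\ge2$ cylinders $\Sigma_i=(\mathbb R/2\mathbb Z)\times[0,1]$, indexed by $i\in\mathbb Z_N$. Each consists of two unit squares. Mark the integer point $(x,y)$ with $A$ if $x+y$ is even, and with $B$ otherwise. Read from left to right, each boundary circle consists of an edge $AB$ and an edge $BA$. Glue these edges as follows:

- the top edge $AB$ of $\Sigma_i$ to the bottom edge $AB$ of $\Sigma_i$, forming an edge $f_i$;
- the top edge $BA$ of $\Sigma_i$ to the bottom edge $BA$ of $\Sigma_{i+1}$, forming an edge $f_i'$.

The result is a closed orientable surface of genus $N$ with two vertices, $A$ and $B$. Turning around either vertex, we meet the bottom of $\Sigma_i$, then $f_i$, the top of $\Sigma_i$, then $f_i'$, the bottom of $\Sigma_{i+1}$, and so on. We call the edges $f_i,f'_i$ *horizontal*, and all other edges *transversal*.

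**Near and far corners.** If $s=1$, the tiles are the squares. The vertex $A$ carries $X$-checks and $B$ carries $Z$-checks. The bottom corners of a square are *near* and its top corners are *far*.

If $s=2$, cut each square along its rising diagonal, and take the triangles as tiles. The two ends of the horizontal edge of a triangle are *near*, and its third corner is *far*.

In both cases:

- each tile has $s$ near corners and one far corner that carry $X$-checks, and likewise for $Z$-checks;
- each cylinder gives each vertex $2s$ near corners and $2$ far corners;
- within a tile, a horizontal edge joins two corners of the same kind, and a transversal edge joins a near corner to a far one;
- the two tiles along a transversal edge belong to the same cylinder.

Let $\Gamma$ be the fundamental group of the surface and $T$ its universal cover. This is the regular hyperbolic tiling with $4N$ squares, or $6N$ triangles, at each vertex. Two distinct vertices of $T$ share at most two tiles.

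**The split tiling.** Let $\kappa\ge3$ divide $N$. At each vertex above $A$, select the $\kappa$ edges above the $f_i$ whose index $i$ is a multiple of $N/\kappa$. At each vertex above $B$, select the edges above the corresponding $f_i'$. No edge is selected at both of its ends.

Slit the plane along all selected edges. Each vertex $v$ separates into $\kappa$ *pieces* $v_1,\dots,v_\kappa$, and a hole with $2\kappa$ sides opens in its place. The vertices of this hole are alternately the $v_i$ and pieces $u_1,\dots,u_\kappa$ of neighbours of $v$. Fill the hole using a new central vertex $v_0$:

- If $s=1$, join $v_0$ to $v_1,\dots,v_\kappa$ and give it the type opposite to that of $v$. This creates $\kappa$ quadrilaterals.
- If $s=2$, join $v_0$ to all $2\kappa$ vertices. This creates $2\kappa$ triangles, and all degrees remain even.

The new tiles form the *patch* $D_v$. The resulting tiling $T'$ is again of the kind described in Section 2.2, and it contains all the tiles of $T$.

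### 5.2 The code

Let $h\ge2$, let $L\ge2h$ be a multiple of $h$, and let $\nu$ be a multiple of $w+1$. There are $L\nu$ *layers*, with $\nu$ of them at each *position* $x\in\mathbb Z_L$.

The *windows* are the intervals $\Omega_j=\{j,\dots,j+h-1\}$ of positions. The window $\{1-h,\dots,0\}$ is the *seed*. Layer $a$ uses the tiling $T_a=T'$ if its position is in the seed, and $T_a=T$ otherwise.

A *label* consists of a residue modulo $h$ and a partition of the layers into blocks of size $w+1$. The positions of each block must lie in a single window $\Omega_j$ whose index $j$ has the given residue.

A label defines a binary matrix $g$ indexed by layers, with $g_{aa'}=1$ exactly when $a\neq a'$ lie in the same block. This matrix is symmetric and has columns of weight $w$. Since $w+1$ is even, $g^2$ is the identity. In particular, $g$ is orthogonal.

Let $M$ be the number of labels, and take $N$ to be a multiple of $\kappa M$. Assign the labels to the cylinders periodically, using each once per period. Each tile $\tau$ of $T$ inherits a matrix $g_\tau$. All labels occur equally often among the near corners of any vertex or piece, and also among its far corners.

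**Definition.** The code $Q$ has a qubit $(\tau,a)$ for each layer $a$ and each tile $\tau$ of $T_a$. It has a check $(v,a)$ for each vertex $v$ of $T_a$, of each type that $v$ carries. At a tile $\tau$ around $v$, this check contains:

- the qubit $(\tau,a)$, if $v$ is a near corner of $\tau$ or if $\tau$ belongs to a patch;
- the $w$ qubits $(\tau,a')$ with $(g_\tau)_{aa'}=1$, if $v$ is a far corner of $\tau$.

**Proposition 5.1.** *The code $Q$ is an exact periodic code of qubit degree at most $\ell$. Its checks have weight at most $2N\ell+2\kappa+2$. Every quotient has rate at least $1-(1+\kappa h/L)/N$.*

*Proof.* A qubit on a tile of $T$ lies in $s+w=\ell$ checks of each type. A patch qubit lies in $s+1\le\ell$ checks of each type. A check contains at most $2sN+2wN$ qubits on tiles of $T$, and at most $2\kappa+2$ patch qubits.

Modulo $\Gamma$, each layer has at least $2sN$ qubits. It has $2s$ checks outside the seed, and $2s(\kappa+1)$ checks in the seed. This gives the rate.

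Consider an $X$-check $(v,a)$ and a $Z$-check $(v',a')$. A transversal edge joining $v$ to $v'$ contributes $(g_\tau)_{aa'}$ to their inner product in each of its two tiles. These two tiles have the same label, so the contributions cancel. In any other common tile, the contribution is $1$ if $a=a'$ and $0$ otherwise, because $g_\tau$ is orthogonal. The inner product therefore vanishes if $a\ne a'$. If $a=a'$, it equals the inner product in the code of the tiling $T_a$, which also vanishes.

Exactness is proved in the next subsection. ∎

### 5.3 Exactness

**Lemma 5.2.** *The code of the tiling $T$ is exact.*

*Proof.* For $s=1$, this says that a finite cycle of a plane graph is a finite sum of faces.

For $s=2$, let $z$ be a finite set of triangles that meets every check evenly. We seek a binary function $f$ on the vertices with $z(\tau)=\sum_{v\in\tau}f(v)$ for all $\tau$. Start with $f=0$ on a triangle outside a large disc containing $z$. Each time we cross an edge, the equation determines $f$ at the new vertex.

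Around a vertex $v$ with neighbours $u_i$, the rule reads $f(u_{i+1})=f(u_i)+f(v)+z(\tau_i)$. It closes up, because the degree of $v$ and the number of triangles of $z$ at $v$ are both even. The plane is simply connected, so $f$ is well defined. It vanishes outside a large disc. ∎

Let $Q^0$ be the code defined like $Q$, but with $T_a=T$ in every layer.

**Lemma 5.3.** *The code $Q^0$ is exact.*

*Proof.* For a corner $v$ of a tile $\tau$, let $G_{v,\tau}$ be the identity if $v$ is near, and $g_\tau$ if $v$ is far. The check $(v,a)$ restricts to the vector $G_{v,\tau}e_a$ on the qubits of $\tau$.

For an edge $uv$, the product $G_{u,\tau}^{-1}G_{v,\tau}$ is the same in its two tiles. Indeed, it is the identity for a horizontal edge and $g_\tau$ for a transversal one. The incidence graph of vertices and tiles cuts the plane into quadrilaterals, one for each edge of $T$. By simple connectivity, there are orthogonal matrices $P_v$ and $P_\tau$ such that $G_{v,\tau}=P_\tau^{-1}P_v$ for all corners.

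Apply $P_\tau$ to the coordinates of each tile $\tau$. This preserves inner products and finiteness of supports. The check $(v,a)$ becomes the vector $P_ve_a$ repeated on every tile around $v$. After a change of basis among the checks at each vertex, we obtain $L\nu$ copies of the code of $T$. Lemma 5.2 applies. ∎

*End of the proof of Proposition 5.1.* Consider a patch $D=D_v$ in a seed layer. Let $U_X(D)$ be the span of the restrictions to $D$ of the $X$-checks at $v_0,u_1,\dots,u_\kappa$. Define $U_Z(D)$ in the same way.

If $s=1$, one of these spaces is zero and the other is the whole space. If $s=2$, both are spanned by the $\kappa$ disjoint pairs of triangles at the $u_i$. The tiles of $D$ form a cycle, and each $v_i$ meets two consecutive tiles. The following facts, and their versions with $X$ and $Z$ exchanged, follow directly.

(a) The spaces $U_X(D)$ and $U_Z(D)$ are orthogonal.

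(b) The sum of the $X$-checks at $v_1,\dots,v_\kappa$ restricts to an element of $U_X(D)$. Any $X$-check at another vertex also restricts to an element of $U_X(D)$.

(c) A subset of $D$ that meets the $Z$-check at $v_0$ evenly, if there is such a check, can be brought into $U_X(D)$ by adding restrictions of $X$-checks at $v_1,\dots,v_\kappa$.

(d) An element of $U_X(D)$ that meets all $Z$-checks at $v_1,\dots,v_\kappa$ evenly is zero or is the $X$-check at $v_0$.

Let $z$ be a finite set of qubits that meets all $Z$-checks evenly. By (b) and (c), after adding finitely many $X$-checks we may assume that $z\cap D\in U_X(D)$ for every patch $D$.

For a check $y$ of $Q^0$, let $\hat y$ be the corresponding check of $Q$, or the sum of its $\kappa$ pieces if it lies in a seed layer. Then $\hat y$ agrees with $y$ outside the patches. By (a) and (b), the part of $z$ outside the patches meets all $Z$-checks of $Q^0$ evenly. By Lemma 5.3, this part is a finite sum of $X$-checks $y$ of $Q^0$.

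After adding the corresponding vectors $\hat y$, the set $z$ is supported on patches, and still $z\cap D\in U_X(D)$ for every $D$. By (a) and (b), only the patch $D_v$ now contributes to the inner product of $z$ with a $Z$-check at $v_i$. By (d), $z$ is a sum of $X$-checks at central vertices. The other half of exactness is symmetric. ∎

### 5.4 The case of color codes

**Proposition 5.4.** *For $\ell=3$, there is a subgroup $\Gamma_0$ of finite index in $\Gamma$ such that the quotient of $Q$ by any finite-index subgroup of $\Gamma_0$ is a color code on a closed, possibly disconnected, surface.*

*Proof.* Here $w=1$, so $g_\tau$ permutes the layers by an involution. Regard each qubit as a triangle whose vertices are its three checks.

Across a transversal edge, glue $(\tau,a)$ to $(\tau',g_\tau a)$, where $\tau'$ is the neighbouring tile. The two ends of the edge exchange their near and far roles, so the vertices match. Across every other edge, glue within the layer. The triangles at $(v,a)$ then form a single cycle, which follows the tiles around $v$ in $T_a$. We obtain a triangulated surface whose vertex checks are the checks of $Q$.

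The tiling $T$ has a proper 3-coloring, unique up to a permutation of the colors. Let $\Gamma_0$ be the subgroup that preserves it. Consecutive slits at a vertex $v$ are separated by an even number of triangles, so $u_1,\dots,u_\kappa$ have the same color. Give each piece the color of its vertex, and give $v_0$ the third color. Giving $(v,a)$ the color of $v$ defines a proper coloring that is invariant under $\Gamma_0$. ∎

## 6 Erasure threshold of the layered codes

Until Theorem 6.4, let $\ell\ge3$ and $0<c<c_\ell$. Fix $\kappa$ and $h$ such that
$$\frac\ell\kappa+\frac\ell h<(c_\ell-c)\,\ell^{-\ell}.\tag{3}$$
Fix $L$, and set $p=c/(2N)$. Put $\kappa_x=\kappa$ for positions in the seed, and $\kappa_x=1$ elsewhere. The arguments below apply to either type of check.

### 6.1 The neighbourhood of a check

Define a random tree of checks and qubits as follows. A check at position $x$ has a Poisson number of child qubits, with mean $\ell c/\kappa_x$. Each of these independently chooses a uniform window containing $x$, and has $\ell-1$ child checks:

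- With probability $s/\ell$, there are $s-1$ children at position $x$, and $w$ children at independent uniform positions in the window.
- With probability $w/\ell$, there are $s$ children at one common uniform position in the window, and $w-1$ children at independent uniform positions in the window.

**Lemma 6.1.** *Fix a depth $t$ and let $\nu,N\to\infty$. Uniformly over the checks $y$ that are not at central vertices, the erased neighbourhood of $y$ up to depth $t$, marked with positions, converges in total variation to this tree. A check at a central vertex contains no erased qubit with probability tending to $1$.*

*Proof.* Each check contains at most $2\kappa+2$ patch qubits, so with probability $1-o(1)$ none of them is erased.

A non-central check at position $x$ contains $2sN/\kappa_x$ qubits at near corners and $2wN/\kappa_x$ qubits at far corners. The labels are equidistributed over each kind of corner. Under a uniform label, the window is uniform among those containing $x$, and the other $w$ layers of the block form a uniform subset of the remaining layers of that window. As $\nu\to\infty$, their positions become independent and uniform. The numbers of erased qubits with each pattern of positions are therefore asymptotically independent Poisson variables with the stated means.

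It remains to exclude overlaps. Two checks above different vertices of $T$ share at most $2w$ qubits outside the patches. Two distinct checks above the same vertex share such qubits only at far corners whose label puts their layers in the same block. This happens for a proportion at most $w/(h\nu-1)$ of the labels. So any two distinct checks share at most $\zeta/p$ qubits, where $\zeta=O(1/\nu+1/N)$.

Now reveal the qubits of a check at a stage when $k$ checks have been discovered. The qubits that it shares with discovered checks have total erasure probability at most $k\zeta$, so ignoring them changes the law by $O(k\zeta)$. Two newly revealed erased qubits share a further check with probability $O(\zeta)$. The number of checks discovered up to depth $t$ has bounded expectation, and the lemma follows. ∎

Call every check of the tree *$0$-blocked*. Call a check *$(i+1)$-blocked* if it has a child qubit all of whose child checks are $i$-blocked. By induction on $i$, if a qubit of the tree belongs to $\mathcal E_i$, then its child checks are $i$-blocked.

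Let $\alpha^{(i)}_x$ be the probability that a check at position $x$ is $i$-blocked. For a vector $\alpha$, let $A_j$ and $B_j$ be the averages of $\alpha_x$ and of $\alpha_x^s$ over $\Omega_j$, and put
$$F_x(\alpha)=\frac ch\sum_{j:\,x\in\Omega_j}\Big(s\,\alpha_x^{s-1}A_j^w+w\,B_jA_j^{w-1}\Big).$$
Then
$$\alpha_x^{(0)}=1,\qquad \alpha_x^{(i+1)}=1-\exp\big(-F_x(\alpha^{(i)})/\kappa_x\big).$$
Put $\varepsilon_i=\max_x\alpha^{(i)}_x$. These numbers are positive and do not depend on $\nu$ or $N$. The next lemma is proved in Appendix B.

**Lemma 6.2.** *Under condition (3), $K^i\varepsilon_i\to0$ for every constant $K$.*

### 6.2 The components left by peeling

The tree approximation holds only up to a fixed depth. We now turn it into an estimate at all scales.

**Proposition 6.3.** *There are $I$ and $\nu$ such that $Q$ satisfies (2) at $p=c/(2N)$ for all sufficiently large multiples $N$ of $\kappa M$.*

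*Proof.* Let $m$ be the largest check weight. For large $N$ we have $mp\le2\ell$. The ball $B(y,t)$ is dominated in size by the first $t$ generations of a branching process with offspring $(\ell-1)\operatorname{Bin}(m,p)$. By Minkowski's inequality, there is a constant $K\ge2$, depending only on $\ell$, such that
$$\mathbb E|B(y,t)|^4\le K^{4t}.\tag{4}$$
We choose $K$ so that this also holds in the tree.

Put $J=I+1$. Call a check *alive* if it contains a qubit of $\mathcal E_I$. Let $\mathcal A(y,y')$ be the event that some alive check lies within distance $J$ of both $y$ and $y'$. This event is increasing and depends on finitely many qubits. If $u$ is such a check, the erased qubits of $W(u,I)$ suffice to guarantee the event. Define
$$\lambda=\sup_y\sum_{y'}\mathbb P(\mathcal A(y,y')).$$

We first make $\lambda$ small. In the tree, an alive check within distance $J$ of the root forces an $I$-blocked check at depth at most $J+1$. The expected number of such blocked checks is at most $K^{J+1}\varepsilon_I$. By Lemma 6.1, for large $\nu$ and $N$, every ball $B(y,J)$ therefore contains an alive check with probability at most $2K^{J+1}\varepsilon_I$.

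Since $\mathcal A(y,y')$ implies $y'\in B(y,2J)$, the Cauchy–Schwarz inequality and (4) give
$$\lambda\le\big(2K^{J+1}\varepsilon_I\big)^{1/2}K^{2J}.$$
By Lemma 6.2, we can choose $I$ so that the right side is at most $K^{-12J}$. We then choose $\nu$, and finally $N$, sufficiently large.

Suppose that $\rho(y)\ge2Jk$ with $k\ge1$. There is then a path of alive checks from $y$ to a check at distance at least $2Jk$. Put $u_0=y$. For $0\le i<k$, let $u_{i+1}$ be the check that follows the last check of the path at distance less than $2J$ from $u_i$. Consecutive checks $u_i$ are at distance exactly $2J$, and any two of them are at distance at least $2J$. In particular, no erased qubit belongs to two of the sets $W(u_i,I)$.

Put $y_0=y$, and let $y_i$ be the midpoint of a shortest path from $u_{i-1}$ to $u_i$. The events $\mathcal A(y_0,y_1),\dots,\mathcal A(y_{k-1},y_k)$ then occur disjointly. Apply the van den Berg–Kesten inequality [Gr99, Section 2.3], and sum over $y_1,\dots,y_k$. We obtain $\mathbb P(\rho(y)\ge2Jk)\le\lambda^k$, and hence
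$$\mathbb P(\rho(y)\ge t)\le K^{12J-6t}.$$

Finally, $|W(y,t)|\le m|B(y,t)|$. A second use of Cauchy–Schwarz and (4) gives, for every $k$,
$$\mathbb E\big[|W_y|^2(1+\rho(y))^k\big]\le m^2\sum_{t\ge0}(1+t)^k\,K^{2(t+I)}\,K^{6J-3t}<\infty.\qquad∎$$

### 6.3 Achievable rates

**Theorem 6.4.** *Let $\ell\ge2$ and $\varepsilon>0$. For all sufficiently small $p$, the rate $1-(2/c_\ell+\varepsilon)p$ is achievable on the quantum erasure channel by CSS codes of qubit degree at most $\ell$ with checks of weight at most $\ell/p$. They can be taken to be surface codes if $\ell=2$, and color codes if $\ell=3$. Consequently,*
$$C_\ell(p)=1-\Big(\frac2{c_\ell}+o(1)\Big)p\qquad(p\to0).$$

*Proof.* Let $\ell\ge3$. Choose $c<c_\ell$ close to $c_\ell$, then $\kappa$ and $h$ satisfying (3), and then $L$ so large that
$$\frac2c\Big(1+\frac{\kappa h}L\Big)<\frac2{c_\ell}+\varepsilon.$$
Take $\nu$ from Proposition 6.3. Given a small $p$, let $N$ be the largest multiple of $\kappa M$ with $c/(2N)\ge p$. Then $1/N=(2/c+o(1))p$.

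By Propositions 4.1, 5.1 and 6.3, the code $Q$ has quotients of growing length whose error probability tends to $0$ at erasure probability $c/(2N)$, and hence at $p$. For small $p$, their rate is at least $1-(2/c_\ell+\varepsilon)p$. Their checks have weight at most $2N\ell+2\kappa+2\le\ell/p$.

For $\ell=3$, apply Proposition 4.1 to the group $\Gamma_0$ of Proposition 5.4, which is again a surface group. The quotients are then color codes. To obtain connected surfaces, keep a component of highest rate. Its length grows, since it has a triangle above every tile of $T/\Lambda$.

For $\ell=2$, use the surface code of the square tiling $T$ itself, with $c<c_2=1/2$ and $I=0$. Each check has weight $4N$, and $4N\cdot c/(2N)<1$. The erased component of a check is thus dominated by a subcritical branching process with bounded offspring. Its size has finite moments of all orders, which gives (2). Lemma 5.2 and Proposition 4.1 yield quotients of rate at least $1-1/N$, and we choose $c$ and $N$ as before.

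The matching upper bound is Theorem 3.1. ∎

The no-cloning bound limits the erasure threshold at rate $R$ to $(1-R)/2$. Reading Theorems 3.1 and 6.4 at fixed rate gives the following comparison.

**Corollary 6.5.** *As $R\to1$, the supremum of the erasure thresholds of families of color codes of rate at least $R$ is $(c_3+o(1))(1-R)/2$, where $c_3=0.9179\ldots$. For surface codes it is $(1/2+o(1))(1-R)/2$.*

## 7 Concluding Remarks

- We have determined $C_\ell(p)$ only to first order in $p$. Theorem 3.1 holds for all $p<1/2$, but the construction needs $p$ to be small in terms of $\ell$ and $\varepsilon$. Its constants are large.

- Our color codes have faces of several lengths, the short ones lying in the seed. We do not know whether color codes on regular tilings reach the same constant. We have also not estimated how fast the error probability decays with the length.

- The local equivalence between a color code and two surface codes does not preserve independent erasures. Corollary 6.5 shows that at high rate this changes the optimal threshold by a factor tending to $2c_3$. It would be interesting to make the same comparison for depolarizing noise, and to treat stabilizer codes that are not CSS.

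## Appendix A: Fixed points of surface groups

*Proof of Lemma 4.2.* We use congruence quotients, as in the construction of Širáň employed in [DZ13], but let them act on projective lines.

Let $\mathcal O$ be a maximal order in the rational quaternion algebra of discriminant $26$. The group $\mathcal O^1/\{\pm1\}$ of units of norm one is a torsion-free cocompact Fuchsian group of genus $2$ [Vo21, Chapters 38–39]. Every closed orientable surface of genus at least $2$ covers the surface of genus $2$, so $\Gamma$ embeds in this group.

Each $\gamma\ne1$ is hyperbolic. Its trace $t$, defined up to sign, is therefore an integer with $3\le|t|\le e^{O(|\gamma|)}$. In particular, $\Delta=t^2-4$ is positive and is not a square.

For a prime $q>13$ we have $\mathcal O/q\mathcal O\cong M_2(\mathbb F_q)$, so $\Gamma$ acts on the projective line over $\mathbb F_q$. If $q\nmid\Delta$, the number $n_q(\gamma)$ of fixed points of $\gamma$ is $1+\left(\frac\Delta q\right)$. In any case it is at most $q+1$.

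Choose $q$ uniformly among the primes in $[P,2P]$. There are at least a constant times $P/\ln P$ such primes, and only $O(|\gamma|/\ln P)$ of them divide $\Delta$. Hence
$$\mathbb E\,n_q(\gamma)\le C|\gamma|$$
uniformly in $\gamma\ne1$ and in large $P$. For fixed $\gamma$, quadratic reciprocity and the prime number theorem in arithmetic progressions give
$$\mathbb E\,n_q(\gamma)\to1,\qquad \mathbb P(n_q(\gamma)>0)\to\tfrac12\qquad(P\to\infty).$$

Choose a finite set $S\subset\Gamma\setminus\{1\}$ with $\sum_{\gamma\notin S}\theta(\gamma)<\varepsilon/3$, and then $k$ with $|S|2^{-k}<1/3$. Let $\Gamma$ act on the product of the projective lines associated with $k$ independent random primes. The number $n(\gamma)$ of fixed points satisfies
$$\mathbb E\,n(\gamma)\le(C|\gamma|)^k,\qquad \mathbb E\,n(\gamma)\to1,\qquad \mathbb P(n(\gamma)>0)\to2^{-k}.$$

For large $P$, the probability that some element of $S$ has a fixed point is less than $1/3$. By dominated convergence, we also have $\mathbb E\sum_{\gamma\notin S}\theta(\gamma)n(\gamma)<\varepsilon/3$. By Markov's inequality, some choice of primes gives $\sum_{\gamma\ne1}\theta(\gamma)n(\gamma)<\varepsilon$. Take $\Lambda$ to be the stabilizer of any point of the product. ∎

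## Appendix B: The coupled recursion

*Proof of Lemma 6.2.* The map $F$ is monotone, and $F_x(\alpha)\le\ell(\sup\alpha)^{\ell-1}$. Thus $\varepsilon_i$ is nonincreasing and $\varepsilon_{i+1}\le\ell\varepsilon_i^2$. It suffices to prove that $\lim\varepsilon_i<1/\ell$, since the decay is then doubly exponential.

Put $\delta=\ell/\kappa$, which is less than $1/\ell$ by (3). On the seed, $\alpha_x^{(i)}\le\delta$ for all $i\ge1$.

We compare with a recursion on $\mathbb Z$. Set $\beta^{(i)}_x=\delta$ for $x\le0$ and all $i$. For $x>0$, set
$$\beta^{(0)}_x=1,\qquad\beta_x^{(i+1)}=\max\big(\delta,\ 1-e^{-F_x(\beta^{(i)})}\big).$$
Extend $\alpha^{(i)}$ periodically to $\mathbb Z$. For $x>0$, the function $F_x$ involves only positions greater than $-h$. By induction, $\alpha_x^{(i+1)}\le\beta_x^{(i)}$ for all $x>-h$.

The vectors $\beta^{(i)}$ are nondecreasing in $x$ and nonincreasing in $i$. Let $\beta$ be their limit, and let $a=\sup_x\beta_x$. We show that $a=\delta$, which completes the proof.

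Suppose that $a>\delta$. Whenever $\beta_x>\delta$, we have
$$\beta_x\le\psi'(\beta_x)=F_x(\beta)\le\ell a^2.$$
Hence $a\ge1/\ell$.

Let $A_j$ and $B_j$ now denote the window averages of $\beta$ and $\beta^s$, and put
$$U_x=\frac1h\sum_{j:\,x\in\Omega_j}A_j^w,\qquad V_x=\frac wh\sum_{j:\,x\in\Omega_j}B_jA_j^{w-1}.$$
Suppose that $\beta_x>\beta_{x-1}$. The function
$$u\mapsto\psi'(u)-c\,(su^{s-1}U_x+V_x)$$
is convex, because $s\le2$. It is nonpositive at $0$ and vanishes at $\beta_x$, so it is nonpositive on $[0,\beta_x]$. Integrating from $\beta_{x-1}$ to $\beta_x$ gives
$$\psi(\beta_x)-\psi(\beta_{x-1})\le c\big[(\beta_x^s-\beta_{x-1}^s)U_x+(\beta_x-\beta_{x-1})V_x\big].$$
This is also true when $\beta_x=\beta_{x-1}$. Summing over $x$ and exchanging the order of summation, we get
$$\psi(a)-\psi(\delta)\le c\sum_j\big[(B_j-B_{j-1})A_j^w+w(A_j-A_{j-1})B_jA_j^{w-1}\big].$$

Both $A_j$ and $B_j$ are nondecreasing. Moreover, $A_j-A_{j-1}\le1/h$ and $A_j^w-A_{j-1}^w\ge w(A_j-A_{j-1})A_{j-1}^{w-1}$. The $j$-th term of the sum is therefore at most
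$$\big(B_jA_j^w-B_{j-1}A_{j-1}^w\big)+\frac wh\big(B_jA_j^{w-1}-B_{j-1}A_{j-1}^{w-1}\big).$$
These terms telescope, so $\psi(a)\le\delta+ca^\ell+w/h$. Since $\psi(a)\ge c_\ell a^\ell$ and $a\ge1/\ell$, we obtain $(c_\ell-c)\ell^{-\ell}\le\delta+w/h$. This contradicts (3). ∎
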